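\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{enumerate}
\usepackage{tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{\normalfont Claim}
\newenvironment{claimproof}{\begin{proof}[Proof of claim]}{\end{proof}}

\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\Unit}{\Delta_{\mathrm{unit}}}
\newcommand{\mssenum}{\textsc{MSS}$\cdot$\textsc{Enum}}
\newcommand{\musenum}{\textsc{MUS}$\cdot$\textsc{Enum}}
\newcommand{\mssanother}{\textsc{MSS}$\cdot$\textsc{AnotherSol}}
\newcommand{\musanother}{\textsc{MUS}$\cdot$\textsc{AnotherSol}}
\newcommand{\problem}[4]{%
  \par\addvspace{.5\baselineskip}\noindent
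  \begin{tabularx}{\textwidth}{@{\hspace{\parindent}} l X}
    \multicolumn{2}{@{\hspace{\parindent}}l}{#1}\\
    \textbf{Input:} & #2\\
    \textbf{#3:} & #4
  \end{tabularx}\par\addvspace{.5\baselineskip}}

\title{A dichotomy for enumerating\\ the maximal satisfiable sets of constraint groups\\ over finite domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We classify the complexity of enumerating the maximal satisfiable sets of groups of soft constraints, for all finite languages of hard and soft constraints over all finite domains.
If satisfiability is tractable and the minimal unsatisfiable sets have bounded size, the problem is solvable in incremental-polynomial time.
Otherwise it has no output-polynomial time algorithm unless $\Ptime=\NP$, even when every group has at most two constraints.
Without hard constraints, the tractable languages are thus exactly those whose satisfiability problem is first-order definable.
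We also consider ungrouped soft constraints of the form $x=a$, over a hard language of bounded width that contains the constants.
In this case, unless $\Ptime=\NP$, the enumeration is tractable exactly when the hard language has a near-unanimity polymorphism.
\end{abstract}

\section{Introduction}

When a system of constraints has no solution, its inclusion-wise maximal satisfiable subsets (MSS) describe the ways to repair it, and its minimal unsatisfiable subsets (MUS), or \emph{conflicts}, describe the reasons for the failure.
In diagnosis and debugging, the input usually consists of \emph{hard} constraints, which must be kept, and of \emph{groups} of \emph{soft} constraints, each group being kept or dropped as a whole~\cite{Rei87,LS08}.
A group may stand for a component of a device, an axiom, or a data source.
As there can be exponentially many MSS, an algorithm listing them is considered efficient if it runs in \emph{output-polynomial time}, that is, in time polynomial in the sizes of the input and of the output.
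It runs in \emph{incremental-polynomial time} if, for every $i$, it lists $i$ solutions (or all of them, if there are fewer) in time polynomial in $i$ and the input size; see~\cite{JYP88,Str19}.

Efficient MSS enumeration requires a tractable satisfiability problem.
Whether this is sufficient was asked for CNF formulas by Creignou et al.~\cite{CDOV25}, following B\'erczi et al.~\cite{BBC21}.
With one clause per group and no hard clauses, XOR formulas admit an incremental-polynomial time algorithm~\cite{CDOV25}, whereas Defrain, Jazeron and Makino~\cite{DJM26} recently excluded output-polynomial time for Horn formulas, unless $\Ptime=\NP$.
With hard clauses and a soft positive unit clause on each variable, the MSS are the maximal models.
Kavvadias, Sideri and Stavropoulos~\cite{KSS00} proved that these can be listed efficiently for $2$-CNFs, but not for Horn formulas unless $\Ptime=\NP$.
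Related results on sets of axioms in description logics are due to Pe\~naloza and Sertkaya~\cite{PS17}.
Each of these results concerns a particular kind of constraint.
They lead to the question of which constraint languages admit efficient MSS enumeration.
The corresponding question for satisfiability is answered by the dichotomy theorems of Schaefer~\cite{Sch78}, Bulatov~\cite{Bul17} and Zhuk~\cite{Zhu20}.

In this note, we answer this question for all finite languages over all finite domains, provided that a group may contain two constraints.
If satisfiability is tractable and the conflicts have bounded size, one can compute all conflicts and then enumerate their minimal transversals.
We prove that, unless $\Ptime=\NP$, this is the only tractable case, both for the MSS and for the MUS (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
In fact, languages whose conflicts have unbounded size can simulate every monotone formula.
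The hard and the soft language are arbitrary, and the hard one may be empty.
When it is empty, the tractable languages are those whose satisfiability problem is first-order definable.
Groups of size two are needed for such a statement, as the algorithm for XOR formulas shows.

We do not classify the problem with one constraint per group in general, and the theorem of~\cite{DJM26} is not a special case of ours.
We can, however, dispense with groups when the soft constraints have the form $x=a$ and the hard language contains the constants.
The problem is then intractable for every hard language that does not have few subpowers.
Among the hard languages of bounded width, a class that includes Horn $3$-CNF and $2$-CNF, it is tractable exactly for those with a near-unanimity polymorphism, unless $\Ptime=\NP$ (Theorem~\ref{thm:unit}).

The proof of the main theorem has two steps.
First, a theorem of Barto and Bul\'in~\cite{BB17} on absorption turns the existence of arbitrarily large conflicts into a gadget of constant size, in which one soft constraint acts as a switch.
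Networks of switches evaluate monotone formulas, for which enumeration is hard by a result of Gurvich and Khachiyan~\cite{GK99}.
Second, the gadgets contain other soft constraints, whose removal could create exponentially many unwanted solutions.
The same difficulty is overcome for Horn clauses in~\cite{DJM26} by a specific construction.
We overcome it for every language by pairing each such constraint with one that belongs to all conflicts.
Gadgets of a similar algebraic origin were used for other problems by Larose and Tesson~\cite{LT09} and by Bova, Chen and Valeriote~\cite{BCV13}.

\section{Preliminaries}

Let $D$ be a finite set.
A \emph{language} $\Gamma$ is a finite set of named non-empty relations on $D$.
A \emph{$\Gamma$-constraint} is an expression $R(x_1,\dots,x_r)$, where $R\in\Gamma$ has arity $r$ and the variables $x_i$ need not be distinct.
A \emph{$\Gamma$-formula} is a finite set of $\Gamma$-constraints, and $\CSP(\Gamma)$ is the problem of deciding whether such a formula is satisfiable.

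A \emph{template} is a pair $(\Gamma,\Delta)$ of languages on $D$, called \emph{hard} and \emph{soft}.
They may share relations, but we take their sets of names to be disjoint.
An \emph{instance} consists of a $\Gamma$-formula $\phi_0$ and a list of non-empty $\Delta$-formulas $\phi_1,\dots,\phi_m$, the \emph{groups}.
It is a \emph{$k$-instance} if each group has at most $k$ constraints.
A set $S\subseteq[m]$ is \emph{satisfiable} if $\phi_0\cup\bigcup_{i\in S}\phi_i$ is.
The MSS and the MUS of the instance are its maximal satisfiable and its minimal unsatisfiable sets.
For a fixed template, the problems we study are as follows.

\problem{Maximal satisfiable sets (\mssenum)}
{an instance over $(\Gamma,\Delta)$.}{Output}{all its MSS, each listed once.}

\problem{Another maximal satisfiable set (\mssanother)}
{an instance over $(\Gamma,\Delta)$ and a list of some of its MSS.}{Question}{is some MSS missing from the list?}

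The problems \musenum{} and \musanother{} are defined in the same way.
A template has \emph{bounded conflicts} if there is an integer $h$ such that every MUS of every $1$-instance has at most $h$ elements.
The same bound then holds for all instances, since any $h$ soft constraints are covered by at most $h$ groups.

\paragraph{Polymorphisms.}
Operations on $D$ are applied to tuples and to assignments coordinate-wise.
A \emph{polymorphism} of a language is an operation under which all its relations are closed.
An operation $t$ is \emph{idempotent} if $t(a,\dots,a)=a$ for all $a$.
We denote the two binary projections by $\pi_1$ and $\pi_2$.
A language is a \emph{core} if all its unary polymorphisms are permutations.
The inverse of such a permutation is one of its powers, and hence is a polymorphism too.
Restricting all relations to a smallest image of a unary polymorphism yields a core, and does not change which formulas are satisfiable.

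The next theorem says that J\'onsson absorption implies absorption; see also~\cite[Definitions~3 and~5]{BK16} for these two notions.

\begin{theorem}[{Barto and Bul\'in~\cite[Theorem~1.1]{BB17}}]\label{thm:bb}
Let $\Lambda$ be a language on a finite set $A$, and let $\emptyset\neq B\subseteq A$ be closed under its polymorphisms.
Suppose that $\Lambda$ has ternary polymorphisms $d_0,\dots,d_n$ such that $d_i(B,A,B)\subseteq B$ for all $i$, and
\[
 d_0(x,y,z)=x,\qquad d_i(x,y,y)=d_{i+1}(x,x,y)\ \ (i<n),\qquad d_n(x,y,z)=z .
\]
Then $\Lambda$ has a polymorphism $t$, of some arity $k$, such that $t(a_1,\dots,a_k)\in B$ whenever at most one $a_i$ lies outside $B$.
\end{theorem}

\paragraph{Monotone formulas.}
A \emph{monotone formula} $\Phi$ is built from Boolean variables using $\wedge$ and $\vee$, without constants.
It is \emph{read-twice} if each variable occurs at most twice.
A set $K$ of its variables is \emph{true} or \emph{false} according to the value of $\Phi$ when exactly the variables of $K$ are set to $1$.
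The \emph{network} $N(\Phi)$ is the usual series-parallel digraph with a source and a sink: an occurrence of $v$ gives an arc labeled $v$, a conjunction gives a series composition, and a disjunction gives a parallel composition.

\begin{lemma}\label{lem:network}
If $K$ is true, then $N(\Phi)$ has a path from the source to the sink with all its labels in $K$.
If $K$ is false, then there is a set $U$ of vertices, containing the source but not the sink, such that no arc enters $U$ and no arc leaving $U$ has its label in $K$.
\end{lemma}

\begin{proof}
We use induction on $\Phi$, the first statement being immediate.
Let $K$ be false.
For a single arc, $U$ consists of the source.
For $\Phi_1\vee\Phi_2$, take the union of the sets obtained for $\Phi_1$ and $\Phi_2$.
For $\Phi_1\wedge\Phi_2$, take the set obtained for $\Phi_1$ if $\Phi_1$ is false.
Otherwise, take all vertices of $N(\Phi_1)$ together with the set obtained for $\Phi_2$.
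\end{proof}

We need a read-twice version of the hardness result of~\cite{GK99}.
Reductions of this kind go back to~\cite{LLR80}; as in~\cite{DJM26}, we use one variable for each occurrence of a literal.

\begin{lemma}\label{lem:formula}
Given a read-twice monotone formula and a list of some of its maximal false sets, it is $\NP$-hard to decide whether one is missing from the list.
The same holds for minimal true sets.
\end{lemma}

\begin{proof}
Let $\psi$ be a non-empty CNF, without empty clauses, in which every variable occurs with both signs.
Satisfiability of such formulas is $\NP$-hard.
Replace $\psi$ by the conjunction of two copies of itself on disjoint sets of variables.
Let $V$ be the set of occurrences of literals in $\psi$.
Let $V_j$ consist of the occurrences in the $j$th clause, and let $V_x^+$ and $V_x^-$ consist of the positive and the negative occurrences of the variable $x$.
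The formula
\[
 \Phi:=\Big(\bigwedge_j \bigvee V_j\Big)\wedge\bigvee_x\Big(\bigvee V_x^+\wedge\bigvee V_x^-\Big)
\]
on the variable set $V$ is read-twice.
A set is true if and only if it meets every $V_j$ and contains two opposite occurrences.

Each set $V\setminus V_j$ is false.
It contains two opposite occurrences, taken from the other copy, so it is a maximal false set.
These sets form our list.
Another maximal false set exists if and only if some false set meets every $V_j$.
This means that one can choose a literal in each clause without choosing two opposite ones, that is, that $\psi$ is satisfiable.

For the second statement, exchange $\wedge$ and $\vee$.
The minimal true sets of the resulting formula are the complements of the maximal false sets of $\Phi$.
\end{proof}

\section{The proof}

\begin{theorem}\label{thm:main}
Let $(\Gamma,\Delta)$ be a template.
\begin{enumerate}[\upshape(i)]
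\item If it has bounded conflicts and $\CSP(\Gamma\cup\Delta)\in\Ptime$, then \mssenum{} can be solved in incremental-polynomial time and \musenum{} in polynomial time.
\item If it does not have bounded conflicts, then \mssanother{} and \musanother{} are $\NP$-hard, even on $2$-instances.
\end{enumerate}
Moreover, it is decidable whether a given template has bounded conflicts.
\end{theorem}

\begin{proof}
For (i), let $h$ bound the size of the MUS.
We find all of them by testing the satisfiability of every set of at most $h$ groups.
The MSS are the complements of the minimal transversals of the resulting hypergraph.
As its edges have bounded size, these transversals can be listed in incremental-polynomial time~\cite{EG95}.

The other statements depend only on which formulas are satisfiable, so we may assume that $\Gamma\cup\Delta$ is a core.
In this proof, polymorphisms are those of $\Gamma\cup\Delta$.
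Let $F$ be the set of idempotent binary polymorphisms.

Consider $R\in\Delta$, of arity $r$, and put $\Sigma_R:=R\times D^r\times R$.
For $\Sigma\subseteq\Sigma_R$, we define a digraph $G_R(\Sigma)$ on the vertex set $F$.
For each idempotent ternary polymorphism $d$ such that $d(\alpha,\beta,\gamma)\in R$ for all $(\alpha,\beta,\gamma)\in\Sigma$, it has an arc from the operation $d(x,x,y)$ to the operation $d(x,y,y)$.
Every vertex $f$ has a loop, given by $d(x,y,z):=f(x,z)$.
Also, $G_R(\emptyset)$ has the arc $(\pi_1,\pi_2)$, given by $d(x,y,z):=y$.
We call $R$ \emph{good} if $\pi_2$ is reachable from $\pi_1$ in $G_R(\Sigma_R)$.

\begin{claim}\label{claim:good}
If $R$ is good, then there is a polymorphism $t$, of some arity $k_R$, that maps any $k_R$ tuples of $D^r$, at most one of which lies outside $R$, into $R$.
If every $R\in\Delta$ has such a polymorphism, then the template has bounded conflicts.
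\end{claim}

\begin{claimproof}
Let $\Lambda$ be the language on $A:=D^r$ that consists of the relations $\{(\alpha,\beta):\alpha_i=\beta_j\}$ for $i,j\in[r]$, and of the relations $\{(\alpha^1,\dots,\alpha^s):(\alpha^1_1,\dots,\alpha^s_1)\in Q\}$ for $Q\in\Gamma\cup\Delta$, where $s$ is the arity of $Q$.
An operation on $A$ preserves the relations of the first kind if and only if it applies one and the same operation of $D$ in every coordinate.
It then preserves those of the second kind if and only if this operation is a polymorphism of $\Gamma\cup\Delta$.
In particular, $B:=R$ is closed under the polymorphisms of $\Lambda$.

Let $d_1,\dots,d_{n-1}$ give the successive arcs of a path from $\pi_1$ to $\pi_2$ in $G_R(\Sigma_R)$.
Put $d_0(x,y,z):=x$ and $d_n(x,y,z):=z$.
Applied coordinate-wise, these operations satisfy the hypothesis of Theorem~\ref{thm:bb}, which provides $t$.

For the second statement, suppose that an MUS of a $1$-instance has $k:=k_R$ members $c_1,\dots,c_k$ that use the relation $R$.
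For $j\in[k]$, let $\mathbf a_j$ satisfy the hard formula and all members of the MUS other than $c_j$.
The assignment $t(\mathbf a_1,\dots,\mathbf a_k)$ satisfies every $c_j$ by the choice of $t$.
It satisfies the hard formula and the other members of the MUS because $t$ is a polymorphism.
This is a contradiction, so every MUS has at most $\sum_{R\in\Delta}(k_R-1)$ elements.
\end{claimproof}

From now on, we assume that some $R\in\Delta$ is not good.
By Claim~\ref{claim:good}, this holds under the hypothesis of (ii).
Choose an inclusion-wise minimal set $\Sigma_1\subseteq\Sigma_R$ such that $\pi_2$ is not reachable from $\pi_1$ in $G_1:=G_R(\Sigma_1)$.
This set is not empty.
Pick $\sigma\in\Sigma_1$, and put $\Sigma_0:=\Sigma_1\setminus\{\sigma\}$ and $G_0:=G_R(\Sigma_0)$.
We write $f\preceq g$ if $f,g\in F$ and $g$ is reachable from $f$ in $G_1$.
By minimality, $G_0$ has a path from $\pi_1$ to $\pi_2$.
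Since $\preceq$ is a preorder and $\pi_1\not\preceq\pi_2$, this path contains an arc $(p,q)$ of $G_0$ such that $p\not\preceq q$.
All these objects depend only on the template.

\medskip

We now express the arcs of $G_0$ and $G_1$ by constraints, with the standard device of using one variable for each entry in the table of a polymorphism.
Fix variables $z_a$ for $a\in D$.
A \emph{node} is a family of variables $X=(X_{ab})_{a,b\in D}$ such that $X_{aa}=z_a$ for all $a$.
An assignment is \emph{normal} if it maps each $z_a$ to $a$.
Under a normal assignment, a node is the table of an idempotent binary operation, which we call its \emph{value}.
A node is \emph{pinned} to $f\in F$ if $X_{ab}=z_{f(a,b)}$ for all $a,b$; its value is then always $f$.
In nodes that are not pinned, the variables $X_{ab}$ with $a\neq b$ will be new.

A \emph{link} from a node $X$ to a node $Y$ uses variables $W_{abc}$ for $a,b,c\in D$, where $W_{aab}:=X_{ab}$ and $W_{abb}:=Y_{ab}$ for all $a,b$, and the remaining variables are new.
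For tuples $\alpha,\beta,\gamma$ of the same length, let $W(\alpha,\beta,\gamma)$ be the tuple of variables $(W_{\alpha_i\beta_i\gamma_i})_i$.
The \emph{body} of the link consists of the constraints
\begin{align*}
 &Q\big(W(\alpha,\beta,\gamma)\big) &&\text{for } Q\in\Gamma\cup\Delta \text{ and } \alpha,\beta,\gamma\in Q,\\
 &R\big(W(\alpha,\beta,\gamma)\big) &&\text{for } (\alpha,\beta,\gamma)\in\Sigma_0 .
\end{align*}
Its \emph{switch} is the single soft constraint $R(W(\sigma))$.
A link has constant size.

\begin{claim}\label{claim:link}
A normal assignment giving the values $f$ and $g$ to $X$ and $Y$ extends to a solution of the body if and only if $(f,g)$ is an arc of $G_0$.
It extends to a solution of the body and the switch if and only if $(f,g)$ is an arc of $G_1$.
Moreover, every satisfiable $(\Gamma\cup\Delta)$-formula containing the body of a link has a normal solution.
\end{claim}

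\begin{claimproof}
The extensions to the variables $W_{abc}$ are exactly the tables of the idempotent ternary operations $d$ with $d(x,x,y)=f(x,y)$ and $d(x,y,y)=g(x,y)$.
The first line of the body says that $d$ is a polymorphism.
The second line says that $d$ maps every triple of $\Sigma_0$ into $R$, and the switch says the same for $\sigma$.
This proves the two equivalences.

Let $\mathbf a$ be a solution of a formula containing the body.
The constraints of the first line with $\alpha=\beta=\gamma$ show that $e\colon a\mapsto\mathbf a(z_a)$ is a unary polymorphism.
Since $\Gamma\cup\Delta$ is a core, $e^{-1}\circ\mathbf a$ is also a solution, and it is normal.
\end{claimproof}

Let $\Phi$ be a monotone formula with variable set $V$.
To the sink of $N(\Phi)$ we append a directed path with $|F|$ arcs, the \emph{buffer}, whose last vertex we call $t_0$.
We replace each vertex by a node, the source being pinned to $p$, and each arc by a link.
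Let $\chi$ consist of the bodies of all these links and of the switches of the buffer.
Let $M\geq 1$ be the number of soft constraints in $\chi$.

Next we append a further path of links through nodes $t_0,t_1,\dots,t_M$, the \emph{tail}, where $t_M$ is pinned to $q$.
Its role is to supply a partner for each soft constraint of $\chi$.
Let $\theta$ be the set of hard constraints of the tail, and let $T^*$ be the set of its soft constraints, switches included.
We call $T\subseteq T^*$ \emph{blocking} if $\theta\cup T$ has no normal solution in which the value $f$ of $t_0$ satisfies $p\preceq f$.

\begin{claim}\label{claim:tail}
An inclusion-wise minimal blocking set $T$ exists and can be computed in polynomial time.
It has at least $M$ elements.
\end{claim}

\begin{claimproof}
In a normal solution of $\theta\cup T^*$, the value $f$ of $t_0$ satisfies $f\preceq q$ by Claim~\ref{claim:link}.
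As $p\not\preceq q$, the set $T^*$ is blocking.
Being blocking is preserved under taking supersets, so a minimal blocking set is found by trying to remove each element in turn.
Each test is done by dynamic programming along the tail.
Indeed, once the variables $z_a$ are fixed, only consecutive links share variables, and each link has constant size.

For $j\in[M]$, give the value $p$ to $t_0,\dots,t_{j-1}$ and the value $q$ to $t_j,\dots,t_M$.
The pairs $(p,p)$ and $(q,q)$ are arcs of $G_1$, and $(p,q)$ is an arc of $G_0$.
So this assignment extends to one that satisfies all bodies in the tail and the switches of all its links other than the $j$th.
It must violate the $j$th switch, since $T^*$ is blocking.
Hence the $M$ switches of the tail are distinct, and each of them belongs to every blocking set.
\end{claimproof}

We can now define an instance $I(\Phi)$, whose groups are indexed by the disjoint union of $V$ and $T$.
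\begin{itemize}
\item The hard formula consists of $\theta$ and the hard constraints of $\chi$.
\item The group of $v\in V$ consists of the switches of the arcs of $N(\Phi)$ labeled $v$.
\item The group of $c\in T$ consists of $c$ and at most one soft constraint of $\chi$. These are distributed so that every soft constraint of $\chi$ is used, which is possible as $|T|\geq M$.
\end{itemize}
The instance is computed in polynomial time, and it is a $2$-instance if $\Phi$ is read-twice.

\begin{claim}\label{claim:simulation}
For $K\subseteq V$ and $T'\subseteq T$, the set $K\cup T'$ is unsatisfiable in $I(\Phi)$ if and only if $T'=T$ and $K$ is true.
\end{claim}

\begin{claimproof}
Suppose first that there is some $c\in T\setminus T'$.
By the minimality of $T$, the formula $\theta\cup(T\setminus\{c\})$ has a normal solution in which $t_0$ has a value $f$ with $p\preceq f$.
Every vertex of $G_1$ has a loop, so $G_1$ has a walk from $p$ to $f$ with exactly $|F|$ arcs.
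Give the value $p$ to all nodes of $N(\Phi)$, and the successive values of this walk to the nodes of the buffer.
By Claim~\ref{claim:link}, this extends to a solution of $\chi$ and of all switches of $N(\Phi)$.
The two solutions agree on their common variables, which are the $z_a$ and the variables of $t_0$.
Together they satisfy the hard formula and every group other than that of $c$.
Thus $K\cup T'$ is satisfiable.

Suppose next that $T'=T$ and that $K$ is false.
Let $U$ be given by Lemma~\ref{lem:network}.
Give the value $p$ to the nodes of $U$, and the value $q$ to all other nodes, including those of the buffer and the tail.
This agrees with the two pinned nodes.
Each link leaving $U$ receives the pair $(p,q)$, so its body can be satisfied, and its label is not in $K$.
Since no arc enters $U$, every other link receives $(p,p)$ or $(q,q)$, so its body and its switch can be satisfied.
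Thus $K\cup T$ is satisfiable.

Finally, suppose that $T'=T$, that $K$ is true, and that $K\cup T$ is satisfiable.
The corresponding formula contains $\chi\cup\theta\cup T$, so it has a normal solution by Claim~\ref{claim:link}.
By Lemma~\ref{lem:network}, there is a path of links from the source to $t_0$ whose bodies and switches all belong to this formula.
Hence the value $f$ of $t_0$ satisfies $p\preceq f$.
This is impossible, as $T$ is blocking.
\end{claimproof}

Since $V$ is true, Claim~\ref{claim:simulation} shows that the MSS of $I(\Phi)$ are exactly the sets
\[
 (V\cup T)\setminus\{c\}\ \text{ for } c\in T,
 \qquad\text{and}\qquad
 K\cup T\ \text{ for } K \text{ a maximal false set of }\Phi .
\]
Its MUS are exactly the sets $K\cup T$ for $K$ a minimal true set of $\Phi$.
Given a read-twice formula $\Phi$ with a list of maximal false sets, we output $I(\Phi)$ with the corresponding MSS and the $|T|$ MSS of the first kind.
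The new list is complete if and only if the given one is.
Lists of minimal true sets translate into lists of MUS in the same way.
Hence (ii) follows from Lemma~\ref{lem:formula}.

Taking long conjunctions for $\Phi$ shows that the conflicts are unbounded whenever some $R\in\Delta$ is not good.
Together with Claim~\ref{claim:good}, this shows that a core template has bounded conflicts if and only if all its soft relations are good.
This is a finite check, and the core can be computed.
\end{proof}

The classification follows.

\begin{corollary}\label{cor:main}
Assume that $\Ptime\neq\NP$. For every template $(\Gamma,\Delta)$, the following are equivalent.
\begin{enumerate}[\upshape(a)]
\item \mssenum{} can be solved in output-polynomial time on $2$-instances.
\item \musenum{} can be solved in output-polynomial time on $2$-instances.
\item Both problems can be solved in incremental-polynomial time on all instances.
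\item $\CSP(\Gamma\cup\Delta)\in\Ptime$ and the template has bounded conflicts.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(i) shows that (d) implies (c), which implies (a) and (b).
Suppose that (a) or (b) holds.
By running the algorithm for the time it would need to output a given list, we can decide in polynomial time whether this list is the set of all solutions.
So the conflicts are bounded, by Theorem~\ref{thm:main}(ii).
Moreover, a $(\Gamma\cup\Delta)$-formula, viewed as a $1$-instance with $m$ groups, is satisfiable if and only if $[m]$ is its only MSS, and if and only if it has no MUS.
Hence $\CSP(\Gamma\cup\Delta)\in\Ptime$.
\end{proof}

When $\Gamma=\emptyset$, having bounded conflicts is the property known as \emph{finite duality}.
It holds if and only if $\CSP(\Delta)$ is definable in first-order logic~\cite{Ats08,Ros08}, and it implies that $\CSP(\Delta)\in\Ptime$.
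A group of one or two $\Delta$-constraints is a single constraint over the language $\Delta^{(2)}:=\{R\times R':R,R'\in\Delta\}$, and conversely.
We can therefore state this case for ordinary subformulas.

\begin{corollary}\label{cor:fo}
Assume that $\Ptime\neq\NP$, and let $\Delta$ be a language.
The maximal satisfiable subformulas of $\Delta^{(2)}$-formulas can be enumerated in output-polynomial time if and only if $\CSP(\Delta)$ is first-order definable.
\end{corollary}

\section{Unit constraints}

We turn to the soft language $\Unit:=\{\{a\}:a\in D\}$, whose constraints have the form $x=a$.
Here \mssenum{} on $1$-instances asks for the maximal sets of desired values that extend to a solution of the hard formula.

A \emph{near-unanimity} operation has arity at least three and returns $a$ whenever all its arguments but at most one are equal to $a$.
A language \emph{contains the constants} if it contains every relation of $\Unit$.
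It has \emph{few subpowers} if the number of $n$-ary relations closed under its polymorphisms is $2^{n^{O(1)}}$~\cite{BIM10}.
It has \emph{bounded width} if its unsatisfiable formulas are recognized by a Datalog program, that is, by local consistency checking~\cite{FV98}.

\begin{theorem}\label{thm:unit}
Let $\Gamma$ be a language that contains the constants, and consider the template $(\Gamma,\Unit)$.
\begin{enumerate}[\upshape(i)]
\item If $\Gamma$ has a near-unanimity polymorphism, then \mssenum{} can be solved in incremental-polynomial time. Otherwise, \mssanother{} is $\NP$-hard on $2$-instances.
\item If $\Gamma$ does not have few subpowers, or if it has bounded width and no near-unanimity polymorphism, then \mssanother{} is $\NP$-hard on $1$-instances.
\end{enumerate}
\end{theorem}

\begin{proof}
All polymorphisms of $\Gamma$ are idempotent.
So they are also the polymorphisms of $\Gamma\cup\Unit$, which is a core.
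If one of them is a near-unanimity operation, then $\CSP(\Gamma)\in\Ptime$~\cite{FV98}, and the conflicts are bounded by the second part of Claim~\ref{claim:good}.
Conversely, suppose that the conflicts are bounded.
Then every relation $\{a\}$ is good, and has a polymorphism as in Claim~\ref{claim:good}.
Composing these polymorphisms gives a near-unanimity operation~\cite[Proposition~4]{BK16}.
Thus (i) follows from Theorem~\ref{thm:main}.

For (ii), let $\mathcal V$ be the variety generated by the algebra on $D$ whose operations are the polymorphisms of $\Gamma$.
It is \emph{congruence modular} if the congruence lattices of its members are modular.
In that case $\Gamma$ has few subpowers, by a theorem of Barto~\cite{Bar18}.
If $\Gamma$ also has bounded width, then these lattices are meet-semidistributive~\cite{LZ07,HM88}.
Being modular, they are then distributive, and this implies that $\Gamma$ has a near-unanimity polymorphism~\cite{Bar13}.
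So, under either hypothesis of (ii), $\mathcal V$ is not congruence modular.

We use this to build links that can all be controlled by the same soft constraint.
Let $F$ be the set of binary polymorphisms.
Let $L\subseteq F^3$ be the set of triples
\[
 \big(e(x,x,y,y,y),\ e(x,y,x,y,x),\ e(x,y,x,y,y)\big),
\]
where $e$ ranges over the $5$-ary polymorphisms.
The choice $e:=x_5$ gives $(\pi_2,\pi_1,\pi_2)\in L$.
The choice $e:=\lambda(f(x_1,x_2),f(x_3,x_4))$ gives
\begin{equation}\label{eq:loops}
 (\lambda,f,f)\in L\qquad\text{for all }\lambda,f\in F .
\end{equation}
For $\Theta\subseteq D^2$, let $H(\Theta)$ be the digraph on $F$ that has the arc $(f,g)$ whenever $(\lambda,f,g)\in L$ for some $\lambda$ that agrees with $\pi_1$ on $\Theta$.
In particular, $H(\emptyset)$ has the arc $(\pi_1,\pi_2)$.

\begin{claim}\label{claim:modular}
In $H(D^2)$, the vertex $\pi_2$ is not reachable from $\pi_1$.
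\end{claim}

\begin{claimproof}
As $\mathcal V$ is not congruence modular, we have $|D|\geq 2$ and $\pi_1\neq\pi_2$.
A path from $\pi_1$ to $\pi_2$ would give polymorphisms $e_1,\dots,e_n$ such that
\begin{gather*}
 e_i(x,x,y,y,y)=x\ \ (i\leq n),\qquad e_1(x,y,x,y,x)=x,\qquad e_n(x,y,x,y,y)=y,\\
 e_i(x,y,x,y,y)=e_{i+1}(x,y,x,y,x)\ \ (i<n).
\end{gather*}
These identities would hold throughout $\mathcal V$.
By Gumm~\cite{Gum83}, a variety is congruence modular if its members have the following \emph{shifting property}.
For all congruences $\alpha,\beta,\gamma$ with $\alpha\cap\beta\subseteq\gamma$, if $(x,y),(u,v)\in\alpha$, $(x,u),(y,v)\in\beta$ and $(u,v)\in\gamma$, then $(x,y)\in\gamma$.

Given such congruences and elements, put $r_i:=e_i(x,y,u,v,u)$ and $s_i:=e_i(x,y,u,v,v)$.
Then $(r_i,s_i)\in\gamma$.
Modulo $\alpha$, both elements are equal to $e_i(x,x,u,u,u)=x$, and hence also to $y$.
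Modulo $\beta$, they are equal to $e_i(x,y,x,y,x)$ and $e_i(x,y,x,y,y)$, respectively.
So the pairs $(x,r_1)$, $(s_i,r_{i+1})$ and $(s_n,y)$ lie in $\alpha\cap\beta\subseteq\gamma$, and $(x,y)\in\gamma$ by transitivity.
Thus $\mathcal V$ would be congruence modular, a contradiction.
\end{claimproof}

Choose an inclusion-wise minimal set $\Theta_1$ such that $\pi_2$ is not reachable from $\pi_1$ in $H(\Theta_1)$.
It is not empty.
Pick $(a,b)\in\Theta_1$, put $\Theta_0:=\Theta_1\setminus\{(a,b)\}$, and let $\preceq$ now denote reachability in $H(\Theta_1)$.
As before, $H(\Theta_0)$ has an arc $(p,q)$ with $p\not\preceq q$.
Let $(\mu,p,q)\in L$ be a triple giving this arc, and put $c:=\mu(a,b)$.
Define
\[
 E:=\big\{(\lambda(a,b),f,g) : (\lambda,f,g)\in L \text{ and } \lambda \text{ agrees with } \pi_1 \text{ on } \Theta_0\big\}.
\]
If $(a,f,g)\in E$, then $(f,g)$ is an arc of $H(\Theta_1)$.
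By the choice of $\mu$, and by~\eqref{eq:loops} applied to $\pi_1$ and to $\mu$,
\begin{equation}\label{eq:tuples}
 (c,p,q),\ (a,p,p),\ (a,q,q),\ (c,p,p),\ (c,q,q)\ \in\ E .
\end{equation}

Writing operations as tables, we view $L$ and $E$ as relations on $D$.
The relation $L$ is closed under all polymorphisms.
So is $E$, which is obtained from $L$ by fixing some coordinates and projecting, because the polymorphisms are idempotent.
Every non-empty relation with this property is a projection of the set of solutions of a formula made of $\Gamma$-constraints and equalities~\cite{Gei68,BKKR69}.
Since equalities can be removed by identifying variables, we may use $E$ in hard formulas.

Let $\Phi$ be a monotone formula with variable set $V$.
We create a variable $x_v$ for each $v\in V$, and a tuple of $|D|^2$ variables for each vertex of $N(\Phi)$.
The hard formula fixes the tuple of the source to $p$ and that of the sink to $q$.
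For each arc from $X$ to $Y$ labeled $v$, it contains $E(x_v,X,Y)$.
The group of $v$ is the single constraint $x_v=a$.

If $K\subseteq V$ is true, then it is unsatisfiable, since the path of Lemma~\ref{lem:network} would give $p\preceq q$.
If $K$ is false, let $U$ be given by that lemma.
Assign $p$ to the vertices of $U$ and $q$ to the other vertices, and set $x_v$ to $a$ for $v\in K$ and to $c$ for $v\notin K$.
By~\eqref{eq:tuples}, this satisfies the hard formula, so $K$ is satisfiable.
The MSS of this $1$-instance are therefore the maximal false sets of $\Phi$, and (ii) follows from Lemma~\ref{lem:formula}.
\end{proof}

\begin{corollary}\label{cor:width}
Assume that $\Ptime\neq\NP$, and let $\Gamma$ be a language of bounded width that contains the constants.
Then \mssenum{} can be solved in output-polynomial time on the $1$-instances of $(\Gamma,\Unit)$ if and only if $\Gamma$ has a near-unanimity polymorphism.
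\end{corollary}

For $1$-instances, Theorem~\ref{thm:unit} leaves open the languages that have few subpowers but no near-unanimity polymorphism.
Both behaviors occur among them.
Consider first the constants and the equation $x+y+z=0$ over $\mathbb F_2$.
Gaussian elimination of the hard formula turns a $1$-instance into an XOR formula, so its MSS can be listed in incremental-polynomial time~\cite{CDOV25}.
Long sums give unbounded conflicts, so $2$-instances are intractable by Theorem~\ref{thm:main}.
Now consider the $\mathbb F_2$-affine relations of arity at most three on $D=\mathbb F_2^2$, which also have few subpowers.
One unit constraint can then fix two bits at once, so $1$-instances are already intractable.

\end{document}
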